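# Technical Report: Three Service Frequencies Make the Capacity Region of a Fixed Network PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service frequency constraint divides time into equal frames and requires a wireless link to transmit in each of them. In collocated networks, Zheng, Cai, Li and Gao describe the resulting capacity region by one inequality. We study how far such results can extend to other conflict graphs. We construct a single fixed graph for which exact membership in the capacity region is PSPACE-complete, with three distinct frame lengths written in binary. Three is the threshold: with two lengths, the problem is polynomial for every fixed graph. We then turn to growing planar conflict graphs with tight constraints, whose longest frame $\Delta$ is at most the number of links. There, the largest rate of one link is PSPACE-hard to approximate within any factor below $\Delta/6$, while factor $\Delta$ is trivial. Finally, in some of these networks, every policy that meets the constraints has mean queue length $2^{\Omega(\Delta)}$ at an $O(1/\Delta)$ fraction of capacity. This last bound needs no complexity assumption.

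## I. Introduction

A wireless network carrying voice or video has to do more than keep up with its average traffic, because each stream needs a new block of data at short intervals. Zheng, Cai, Li and Gao [1] model this need by a *service frequency constraint*. Time is cut into frames of $\delta_i$ slots for link $i$, and the link must be scheduled in every frame.

Their analysis concerns collocated networks, in which all links conflict. Up to its boundary, the capacity region given by their Lemma 3 and Theorem 3 is
$$\sum_{i=1}^N \max\{\lambda_i,1/\delta_i\}\le 1, \tag{1}$$
where $\lambda_i$ is the normalized arrival rate. They also state a queue length bound that does not involve the least common multiple $T_0$ of the frame lengths.

For general networks, they derive NP-hardness by letting all $\delta_i\to\infty$, which leaves a maximum weight independent set problem. That argument says nothing about the constraints themselves. It also says nothing about a fixed topology, whose independent sets can be listed once and for all. One might therefore hope that every fixed network has an efficiently computable version of (1).

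We show that this is false unless P = PSPACE. Frames of different lengths drift against each other, and their overlaps can carry out a long computation. The contributions are as follows.

- We construct one conflict graph for which membership in the capacity region is PSPACE-complete, with three distinct frame lengths given in binary. This holds even when $\sum_i1/\delta_i$ is below any fixed positive constant (Theorem 3).
- We give a polynomial algorithm for every fixed graph with at most two distinct frame lengths (Theorem 3).
- For growing planar graphs with $\Delta=\max_i\delta_i\le N$, we prove that the trivial factor-$\Delta$ approximation of a link's largest rate is optimal up to a constant, unless P = PSPACE (Theorem 4).
- We construct planar networks in which every policy has mean queue length $\Omega(\lambda T_0)$ on one link of rate $\lambda\ge2/\Delta$. That link can be given rate $1/6$, and $T_0$ is exponential in $\Delta$ (Theorem 5).

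The two constructions complement each other. The fixed network has loose constraints, but its size is a very large constant and its hardness concerns exact rates. The planar networks give large gaps with small numbers, but some of their constraints have no slack.

Section II reviews earlier work and Section III gives the model. Section IV treats fixed networks. Section V discusses approximation and queue length, and Section VI concludes.

## II. Related Works

Without frequency constraints, the capacity region is the convex hull of the independent sets, and maximum weight scheduling stabilizes its interior [2]. Membership is NP-hard for general networks [3]. It lies in NP by Carathéodory's theorem, and for a fixed graph it amounts to a fixed list of inequalities. Shah, Tse and Tsitsiklis [4] rule out polynomial queue lengths for computationally efficient policies, under a complexity assumption. In the constrained model, our queue bound applies to all policies.

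Li, Li and Eryilmaz [5] improve service regularity without imposing hard constraints. Hard bounds on the time between services under combinatorial restrictions are studied in [6], [7]. These works use the sliding windows of pinwheel scheduling, not the aligned frames of [1].

The closest hardness results concern pinwheel scheduling on one machine. It is NP-hard [8], and Fotakis et al. [9] recently proved it PSPACE-complete. Their reduction uses both a growing number of tasks and exponentially large deadlines. With a fixed number of tasks the problem is tractable [10]. The models differ, since aligned frames on one machine are governed by (1). For aligned frames on conflict graphs, we obtain PSPACE-hardness with a fixed number of links, and separately with frame lengths in unary.

Our tools come from complexity theory. Nguyen and Pak [11] proved that Presburger sentences of fixed shape are hard for the levels of the polynomial hierarchy. Appendix A uses their continued fraction encoding and the residue encoding of Stockmeyer and Meyer [12]. We combine these with a theorem of Cai and Furst [13]. Lohrey [14] showed that running a fixed automaton on two grammar-compressed words in parallel is PSPACE-complete. Lemmas 1 and 2 sharpen this to two words that are together described by three integers, which is what lets three frame lengths produce them.

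## III. Network Model and Preliminaries

### A. Network Model

We use the model of [1], with arrivals measured in slots of service. There are $N$ links and a conflict graph $G$. In each slot $t=0,1,\dots$, an independent set of links is scheduled. The frames of link $i$ are the intervals $[j\delta_i,(j+1)\delta_i)$, and the link must be scheduled at least once in each. Restricting schedules to maximal independent sets, as in [1], changes none of our results.

The arrivals $A_i[t]$ are i.i.d. over time, with mean $\lambda_i$ and finite variance. If $s_i[t]\in\{0,1\}$ indicates service, then
$$Q_i[t+1]=\max\{Q_i[t]-s_i[t],0\}+A_i[t+1].$$
A vector $\lambda$ is *supportable* if some policy meets all constraints and keeps the time-average expected queue lengths finite. Write $T_0=\operatorname{lcm}(\delta_1,\dots,\delta_N)$ and $\Delta=\max_i\delta_i$.

**Definition 1.** A *round* is a schedule for the slots $[0,T_0)$ that meets all constraints. Its *service vector* counts the slots given to each link. The *capacity region* $\Lambda$ consists of all $\lambda\ge0$ such that $T_0\lambda$ is dominated by a convex combination of service vectors.

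Every schedule that meets the constraints is a concatenation of rounds, so no vector outside $\Lambda$ is supportable. Conversely, let $\lambda\in\Lambda$ and $0\le\eta<1$, and draw rounds independently according to the convex combination. Link $i$ then receives rate at least $\max\{\lambda_i,1/\delta_i\}>\eta\lambda_i$, so $\eta\lambda$ is supportable. Thus $\Lambda$ is the closure of the supportable set.

**Definition 2.** The *admission problem* for $G$ takes frame lengths $\delta_i$ and rational rates $\lambda_i$, in binary, and asks whether $\lambda\in\Lambda$.

### B. Preliminaries

The fixed-network construction rests on two known results.

**Theorem 1** (Cai and Furst [13]). *For every language in PSPACE there are a polynomial $n(\cdot)$ and a polynomial-time algorithm with the following property. Given an input $\xi$ and an integer $0\le x<2^{n(|\xi|)}$, the algorithm returns a map $f_x$ from $\{1,\dots,5\}$ to itself. The input is in the language if and only if applying $f_0,f_1,\dots$ in order takes $1$ to $1$.*

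Write each map in 16 bits, and pad with identity maps if needed. This gives a fixed regular language $\mathcal L$ for which the following problem is PSPACE-hard: given a Boolean circuit $C$ with an odd number $n$ of inputs, decide whether
$$C(0)\,C(1)\cdots C(2^n-1)\in\mathcal L. \tag{2}$$

For coprime integers $0<h<m$, the *Christoffel word* $\mathrm{Ch}(m,h)$ has the letters $\lfloor (n+1)h/m\rfloor-\lfloor nh/m\rfloor$ for $0\le n<m$.

**Theorem 2** (see [15, Part I]). *Start from the pair of words $(0,1)$ and apply the operations $(u,v)\mapsto(u,uv)$ and $(u,v)\mapsto(uv,v)$. The products $uv$ of the pairs obtained are exactly the words $\mathrm{Ch}(m,h)$. The operations leading to $\mathrm{Ch}(m,h)$ form $O(\log m)$ runs, which Euclid's algorithm computes.*

## IV. Admission in a Fixed Network

We first express a PSPACE computation through one linear equation (Lemma 1). We then turn it into the run of a fixed automaton on a word described by three integers (Lemma 2). Finally, we make a fixed network perform that run (Lemma 3).

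### A. Nested Scans of One Equation

A *scan* is a function from sequences over a finite alphabet to a finite set, computed by a deterministic finite automaton. AND and OR are examples. A *scan program* is a list of scans $F_1,\dots,F_r$, where $F_1$ reads bits, $F_j$ reads outputs of $F_{j-1}$, and $F_r$ outputs a bit.

An instance consists of integers $c_0,\dots,c_r$ and positive ranges $R_1,\dots,R_r\equiv2\pmod 6$, all in binary. Let $V_0(z_1,\dots,z_r)$ be the truth value of $\sum_jc_jz_j=c_0$, and put
$$V_j(z_{j+1},\dots,z_r)=F_j\Big(\big(V_{j-1}(z,z_{j+1},\dots,z_r)\big)_{z=0}^{R_j-1}\Big).$$
The value of the instance is $V_r$.

**Lemma 1.** *There is a fixed scan program whose evaluation is PSPACE-hard.*

*Proof.* See Appendix A. ∎

### B. Words Described by Three Integers

Let $0<h<m$ be coprime, and let $P\ge3$ be an odd divisor of $m$. The word $W(m,h,P)$ has the letters $(b(n),e(n))\in\{0,1\}^2$ for $0\le n<m$, where

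- $b(n)=1$ if and only if the closed interval $[nh/m,(n+1)h/m]$ contains an integer;
- $e(n)=1$ if and only if $n\equiv(P-1)/2\pmod P$.

The word $b$ is $\mathrm{Ch}(m,h)$ with its first letter changed from $0$ to $1$. Both conditions are invariant under $n\mapsto m-1-n$, so $W$ is a palindrome.

**Lemma 2.** *There is a fixed deterministic finite automaton $\mathcal A$ for which it is PSPACE-hard to decide, given $m,h,P$ in binary, whether $\mathcal A$ accepts $W(m,h,P)$.*

*Proof.* Take an instance of the program in Lemma 1. Let $P\ge3$ be the least power of $3$ exceeding $|c_0|+\sum_j|c_j|R_j$. The equation may then be read modulo $P$. Add an outermost variable with range $2$ and coefficient $(P-1)/2-c_0$, whose scan returns its second entry. After increasing $r$ by one, the innermost test is
$$\sum_{j=1}^r c_jz_j\equiv (P-1)/2\pmod P.$$

*The word.* For even integers $a_i\ge2$, define
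$$X_0=0,\qquad Y_0=1,\qquad X_i=X_{i-1}^{a_i}Y_{i-1},\qquad Y_i=X_{i-1}^{a_i-1}Y_{i-1}.$$
The pair $(X_i,Y_i)$ arises from the previous pair by $a_i-1$ operations of the first kind in Theorem 2 and one of the second kind. Hence $X_i$ is a Christoffel word for $i\ge1$. The lengths $x_i=|X_i|$ satisfy
$$x_{-1}=0,\qquad x_0=1,\qquad x_i=(a_i+1)x_{i-1}-x_{i-2}.$$

Set $a_{2j}=R_j$. Since $3$ divides $R_j+1$, we have $x_{2j}\equiv-x_{2j-2}\pmod3$. So every $x_{2j}$ is invertible modulo $P$. We can therefore choose even numbers $a_1,a_3,\dots,a_{2r+1}\in[2,2P]$ in turn so that
$$x_{2j-1}\equiv c_j\quad(1\le j\le r),\qquad x_{2r+1}\equiv0\pmod P.$$
Let $m=x_{2r+1}$, and let $h$ be the number of ones in $X_{2r+1}$. These numbers are computable in polynomial time, and $P$ divides $m$.

*The automaton.* It treats the first bit of $b$ as $0$, and thus reads $X_{2r+1}$. For each $i$, this word is a concatenation of *level-$i$ blocks* $X_i$ and $Y_i$. A level-$i$ block ends exactly when a block $Y_{i-1}$ ends. It is an $X_i$ exactly when it contains an even number of blocks $X_{i-1}$. With one parity bit per level, the automaton therefore recognizes the end and the kind of every block, whatever the $a_i$ are.

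Give each occurrence of an $X$-block a value:

- a block $X_0$ at position $n$ has value $e(n)$;
- a block $X_{2j-1}$ has the value of its first sub-block $X_{2j-2}$;
- a block $X_{2j}$ has the value of $F_j$ on the values of its $R_j$ sub-blocks $X_{2j-1}$.

The automaton computes these values with finite memory per level, discarding the result when a block turns out to be a $Y$-block. It accepts if the whole word has value $1$. Its definition depends only on the scan program.

If a block $X_{2j}$ starts at position $n$, then its sub-block number $z_j$ starts at $n+z_jx_{2j-1}\equiv n+c_jz_j\pmod P$. By induction, the value of the block is the result of the first $j$ scans on the test $n+\sum_{i\le j}c_iz_i\equiv(P-1)/2$. The whole word takes its value from the block $X_{2r}$ at position $0$, and this is the value of the instance. ∎

### C. The Network

**Frames.** For a scale $D$ chosen below, let
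$$\delta_A=2Dm,\qquad \delta_B=2D(m+h),\qquad \delta_C=PD(m+h).$$
Then $T_0=2Dm(m+h)$. A round has $m+h$ *short frames* of length $\delta_A$, $m$ *steps* of length $\delta_B$, and $2m/P$ *long frames* of length $\delta_C$. Each kind is numbered from $0$. We use three facts.

- **(G1)** Since $\gcd(m,m+h)=1$ and $\delta_A<\delta_B$, the $m-1$ boundaries between steps lie strictly inside $m-1$ different short frames, called *bridges*. The other $h+1$ short frames each lie within one step and are called *inner*.
- **(G2)** Step $n$ contains exactly $b(n)$ inner frames. In units of $\delta_A$, its closure is $[n+nh/m,\;n+1+(n+1)h/m]$, which contains $1+b(n)$ integers.
- **(G3)** A step meets at most two long frames. The boundary between long frames $2i$ and $2i+1$ is the midpoint of step $iP+(P-1)/2$.

For example, take $(m,h,P)=(3,1,3)$ and measure time in units of $2D$. The steps are $[0,4)$, $[4,8)$ and $[8,12)$. The short frames $[0,3)$ and $[9,12)$ are inner, which gives $b=101$. The two long frames meet at time $6$, which gives $e=010$.

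**Events.** Some slots will be *events*, each with a type from a fixed finite set $\Theta$. By adding a parity bit to the state, assume that every transition of $\mathcal A$ changes the state. A *label* $\ell=(\sigma,b,e)$ consists of a state and a letter, and $\ell^+$ denotes the next state. A *real type* consists of a role $\rho\in\{1,\dots,5\}$, a flag in $\{0,1\}$ and a label, subject to the following table.

| Role $\rho$ | Flag 1 | Flag 0 | Quota $n_{\rho,1}$ |
|---|---|---|---|
| 1 | *start*; requires $\sigma$ initial | *receive* | $1$ |
| 2 | *end*; requires $\ell^+$ accepting | *send* | $1$ |
| 3 | *filler*; requires $b=1$ | requires $b=0$ | $h+1$ |
| 4, 5 | *probe*; requires $e=1$ | requires $e=0$ | $m/P$ each |

Put $n_{\rho,0}=m-n_{\rho,1}$. The pair (role, flag) is the *class* of the type. Each of the ten classes also has one *dummy type*. The set $\Theta$ consists of the real and dummy types, so $|\Theta|\ge15$. Let $D$ be any positive multiple of $|\Theta|$.

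We impose the following rules. Dummy events count only toward the first part of (R1).

- **(R1)** Every step contains each of the ten dummy types, and a real event of each role.
- **(R2)** For each role $\rho\ge2$ and label $\ell$, every step contains an event of role 1 with label $\ell$, or an event of role $\rho$ with a label other than $\ell$.
- **(R3)** Every short frame contains a filler or a receive. Every short frame also contains a filler or a send.
- **(R4)** For each state $\sigma$, every short frame contains a filler, a receive with state $\sigma$, or a send whose next state is not $\sigma$.
- **(R5)** Every long frame contains a probe.

These form a fixed finite list of *demands*. Each demand says that every frame of one kind contains an event whose type lies in a given set $S\subseteq\Theta$.

**Links.** The conflict graph $G^*$ has three groups of links, with no conflicts except those listed.

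1. A clique of *type links* $u_\theta$ for $\theta\in\Theta$. Each has rate $1/|\Theta|$ and frame length $\delta_B$.
2. A clique of ten *class links* $v_\kappa$ and one *idle link* $v_0$, all with frame length $\delta_B$. Link $v_\kappa$ has rate $(n_\kappa+m)/T_0$ and conflicts with every $u_\theta$ whose class is not $\kappa$. Link $v_0$ has rate $1-15m/T_0$.
3. One link for each demand, with rate $0$ and the frame length named in the demand. It conflicts with $v_0$ and with every $u_\theta$ such that $\theta\notin S$.

The graph $G^*$ depends only on $\mathcal A$. Let $\lambda$ be the vector of these rates.

**Lemma 3.** *We have $\lambda\in\Lambda$ if and only if $\mathcal A$ accepts $W(m,h,P)$.*

*Proof.* Suppose that $\mathcal A$ accepts. In step $n$, place the ten dummy events and five real events, one per role. The real events carry the label of transition $n$ of the run. Use a start in the first step, an end in the last step, and receives and sends otherwise.

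Put a receive in the bridge on the left of its step, a send in the bridge on the right, and a filler in the inner frame. Put roles 4 and 5 in the first and second halves of the step, respectively. Each prescribed region has at least $D\ge15$ slots, so the events can occupy distinct slots. By (G1)–(G3), all rules hold and all quotas are met.

At an event of type $\theta$, schedule $u_\theta$, its class link, and all demand links with $\theta\in S$. In every other slot, schedule $v_0$ and one type link. Choose these type links so that each gets $\delta_B/|\Theta|$ slots per step in total. This is possible because each type occurs at most once as an event in a step. The result is a round whose service vector dominates $T_0\lambda$.

Conversely, suppose that a convex combination of rounds, with positive weights, dominates $T_0\lambda$. The rates in each of the two cliques sum to $1$. Hence every slot of every round in the combination schedules one link of each clique, and these links receive exactly their rates on average.

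Call a slot an event if $v_0$ is not scheduled in it, and let the scheduled type link give its type. The scheduled class link is then the class of that type, and the demand links enforce (R1)–(R5). We repeatedly use the following observation: if a count is at least $K$ in every round and has average $K$, then it equals $K$ in every round.

*Each step has one label.* By (R1), each step has at least 15 events, and the average total is $15m$. So each step has exactly the 15 events of (R1). The average number of real events of class $\kappa$ is therefore $n_\kappa$. Applying (R2) with the label of the role-$\rho$ event shows that the five real events of a step have the same label.

*The bits $e$ are correct.* By (R5), there are at least $2m/P$ probes, which is their average number. So exactly $m/P$ steps have a label with $e=1$. These steps meet all $2m/P$ long frames, and each meets at most two consecutive ones. They must therefore pair the long frames as $(0,1),(2,3),\dots$. By (G3), they are exactly the steps with $e(n)=1$.

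*The bits $b$ are correct.* Fillers and receives together have average count $m+h$, as do fillers and sends. By (R3), each short frame therefore holds either exactly one filler and no send or receive, or exactly one send, one receive and no filler.

In the second case, apply (R4) with the next state of the send. It shows that the receive has that state. Since every transition changes the state, the two events have different labels and lie in different steps. So the frame is a bridge.

All $h+1$ inner frames thus hold fillers. The average number of fillers is $h+1$, so there are no others. By (G2), the label of step $n$ has $b=b(n)$.

*The labels form an accepting run.* Every bridge now has its send in one adjacent step and its receive in the other. Direct it from the send to the receive. A step has at most one send and at most one receive, so all bridges point the same way. The first step in this direction has no receive, and hence has a start. Likewise, the last step has an end. The labels thus form an accepting run on $W$ or on its reversal, which is also $W$. ∎

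### D. Complexity of Admission

It remains to supply the upper bounds.

**Lemma 4.** *Admission is in PSPACE, even when the graph is part of the input. For a fixed graph and at most two distinct frame lengths, it is solvable in polynomial time.*

*Proof.* See Appendix B. ∎

**Theorem 3.**

*(a) For every fixed conflict graph, admission with at most two distinct frame lengths is in P.*

*(b) For the fixed graph $G^*$, admission with three distinct frame lengths is PSPACE-complete under polynomial-time many-one reductions. For every fixed $0<\epsilon\le1$, this remains true for satisfiable constraints with $\sum_i1/\delta_i\le\epsilon$.*

*Proof.* Combine Lemmas 2–4, taking $D\ge N/\epsilon$. Every frame then has at least $N/\epsilon$ slots. So $\sum_i1/\delta_i\le\epsilon$, and round-robin service meets all constraints. ∎

The hardness does not depend on counting boundary points as admissible. In the reduction, $T_0\lambda$ is an integer vector and $T_0\Lambda$ is a full-dimensional integral polytope in $[0,T_0]^N$ containing the origin. By Cramer's rule, its facets have integer descriptions $a\cdot x\le a_0$ with $0\le a_0\le N!\,T_0^N$. Put $\eta=1-1/(N!\,T_0^N+2)$. If $\lambda\notin\Lambda$, some facet is violated by at least $1$, and so $\eta\lambda\notin\Lambda$. If $\lambda\in\Lambda$, then $\eta\lambda$ is supportable.

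## V. Discussion

We now let the network grow and keep the frame lengths small. Part A builds a network whose constraints force it to keep a clock of exponential period. Part B applies it to the capacity region, and Part C to queue length. A calendar determined up to reflection also appears in the pinwheel reduction of [9], where it is enforced by different means.

### A. A Network That Keeps Time

Let $k\ge11$ and $T=\operatorname{lcm}(1,\dots,k)$. Then $T\ge2^k$ [16]. Let $g:\{0,1\}^s\to\{0,1\}^s$ be given by a circuit, let $c_0\in\{0,1\}^s$, and write $c_\tau=g^\tau(c_0)$. Call $\tau\in[0,T)$ *open* if $k$ divides $\tau$ or the first bit of $c_\tau$ is $1$.

Group the slots into consecutive *triples*, numbered from $0$. A *$p$-interval* is a set of integers of the form $[jp,(j+1)p)$.

**Lemma 5.** *In time polynomial in $k$ and the size of $g$, one can construct a planar conflict graph with frame lengths $3,6,\dots,3k$, at least $3k$ links, and a link $l^*$ of frame length $3k$, such that:*

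*(a) Some round serves $l^*$ in triple $\tau$ for every open $\tau$.*

*(b) Every round admits a permutation $\pi$ of $[0,T)$ such that $l^*$ is served at most once in triple $t$, and only if $\pi(t)$ is open. This permutation maps $k$-intervals onto $k$-intervals. Both $\pi$ and $\pi^{-1}$ map consecutive integers to integers less than $k$ apart.*

*Proof.* A *claim* consists of an integer $\tau\in[0,T)$ and strings $c,d_1,\dots,d_k\in\{0,1\}^s$. It is *legal* if $c=g^{\tau\bmod p}(d_p)$ for every $p\le k$, and $c=c_0$ when $\tau=0$. Its *$p$-tag* is the pair $(\lfloor\tau/p\rfloor,d_p)$, written in binary with fixed length.

Every triple will carry a legal claim. For each $p\le k$, each residue $a$ modulo $p$ and each bit position $i$ of the $p$-tag, we demand that every $p$-interval of triples contain

1. a claim with $\tau\equiv a\pmod p$;
2. a claim that either has $\tau\equiv a\pmod p$ and tag bit $i$ equal to $0$, or has $\tau\equiv a+1\pmod p$ and tag bit $i$ equal to $1$.

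We also demand that every $k$-interval contain a claim in which $k$ divides $\tau$ or the first bit of $c$ is $1$.

*The graph.* A circuit of polynomial size checks legality and evaluates the predicate $\varphi$ of each demand, together with its negation. Apply the standard reduction from circuit satisfiability to 3-coloring. It gives a graph $H$ with a triangle $\mathsf T,\mathsf F,\mathsf X$ and a vertex for each wire. In every proper 3-coloring, each wire has the color of $\mathsf T$ or of $\mathsf F$, and the wires describe an evaluation on a legal claim. Every such evaluation extends to a proper coloring.

Give all vertices of $H$ frame length $3$. For each demand on $p$-intervals, add a link of frame length $3p$ that conflicts with $\mathsf F$, $\mathsf X$ and the wire $\neg\varphi$. Let $l^*$ be the link of the last demand. There are at least $k(k+1)/2\ge3k$ links.

In any triple of a round, choose for each vertex of $H$ one slot in which it is served. This is a proper 3-coloring, so it defines a legal claim. A demand link can be served only in the slot of $\mathsf T$, and only if its predicate holds. Conversely, any legal claim can be realized in a triple while serving all demand links whose predicates hold.

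For planarity, use the crossover gadget of [17]. It is a planar graph with outer vertices $x,y,x',y'$ in cyclic order. The colorings of these four vertices that extend to proper 3-colorings are exactly those in which $x,x'$ agree and $y,y'$ agree. Draw our graph with straight edges in general position. Every edge has an endpoint in $H$, and a chain of gadgets carries the color of that endpoint through the crossings on the edge. Join the last copy to the other endpoint, and give all new vertices frame length $3$. The preceding paragraph remains valid.

*Proof of (a).* Let triple $\tau$ carry the claim with integer $\tau$, $c=c_\tau$ and $d_p=c_{p\lfloor\tau/p\rfloor}$. All demands hold, and $l^*$ can be served whenever $\tau$ is open.

*Proof of (b).* Let $\pi(t)$ be the integer claimed by triple $t$. By demand 1, each residue modulo $p$ occurs exactly once in a $p$-interval of triples. By demand 2, a tag bit that equals $1$ at residue $a$ also equals $1$ at residue $a+1$. So the $p$-tag is constant on the interval. Hence $\pi$ maps each $p$-interval bijectively onto a $p$-interval.

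Any two consecutive integers in $[0,T)$ share a $p$-interval for some $p\le k$, by the definition of $T$. This gives $|\pi(t+1)-\pi(t)|<k$. It also shows that if $\tau$ is claimed, then so are its neighbors in $[0,T)$. Thus $\pi$ is onto, and hence a permutation.

For the same reason, the triples claiming $\tau$ and $\tau+1$ lie in one $p$-interval, for some $p$ that does not divide $\tau+1$. They are less than $k$ apart and have the same $d_p$. By legality, the string $c$ claimed with $\tau+1$ is the image under $g$ of the string claimed with $\tau$. By induction, triple $t$ claims $c=c_{\pi(t)}$. The assertion about $l^*$ follows. ∎

### B. Approximating the Capacity Region

Let $\mu^*$ be the largest rate of $l^*$ over all vectors in $\Lambda$. Whenever the constraints are satisfiable, $1/\Delta\le\mu^*\le1$. So the answer $1/\Delta$ is always within a factor $\Delta$ of the truth.

**Theorem 4.** *There is a constant $\gamma>0$ for which the following is PSPACE-hard. Given a planar conflict graph with satisfiable constraints and $N^\gamma\le\Delta\le N$, and a link $l^*$, distinguish $\mu^*\ge1/6$ from $\mu^*=1/\Delta$.*

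*Proof.* Take a deterministic polynomial-space machine that always halts, together with an input. Encode its configurations in $s$ bits, with the first bit indicating that it has accepted. Let $c_0$ be the initial configuration, and let $g$ perform one move and fix halting configurations. Apply Lemma 5 with $k$ equal to the maximum of $11$, $s+1$ and the size of $g$. Then $\Delta=3k$, $T_0=3T$, and $N$ is bounded by a fixed polynomial in $k$.

If the machine accepts, it does so within $2^s\le T/2$ moves. At least half of all $\tau$ are then open, and Lemma 5(a) gives $\mu^*\ge1/6$. Otherwise, exactly $T/k$ values are open, and Lemma 5 gives $\mu^*=1/(3k)$. ∎

### C. Lower Bound on Queue Length

For collocated networks, Lemma 4 of [1] has a term proportional to $T_0$, whereas the bound stated in Theorem 5 of [1] has none. In general networks, such a term cannot be avoided.

**Theorem 5.** *For every $k\ge11$, there is a planar network with $N=k^{O(1)}$, $\Delta=3k\le N$ and $T_0\ge3\cdot2^k$, containing a link $l^*$ with $\mu^*\ge1/6$, for which the following holds. If $l^*$ has arrival rate $\lambda\ge2/\Delta$, then every policy that meets the constraints satisfies*
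$$\liminf_{t\to\infty}\frac1t\sum_{t'<t}E\big(Q_{l^*}[t']\big)\ \ge\ \frac{\lambda T_0}{36}-1.$$

*Proof.* Apply Lemma 5 to a counter whose first bit is $1$ exactly when $\tau\notin[T/4,3T/4)$. Part (a) gives $\mu^*\ge1/6$.

We show that every round serves $l^*$ at most once per frame during its middle third. The argument is a finite form of the fact that bi-Lipschitz bijections of the integers stay close to isometries [18].

Fix a round and a triple $t\in[T/3,2T/3)$, and let $I=[t,t+k)$. All values of $\pi$ on $I$ differ from $\pi(t)$ by less than $k^2$. The values in $[\pi(t)+k^2,T)$ are therefore taken outside $I$. Consecutive values have preimages less than $k$ apart, so these preimages all lie on the same side of $I$. Each side has fewer than $2T/3$ triples. Hence $\pi(t)>T/3-k^2$.

The same argument for the values in $[0,\pi(t)-k^2]$ gives $\pi(t)<2T/3+k^2$. Since $k^2\le2^k/12\le T/12$, we obtain $T/4<\pi(t)<3T/4$. So $l^*$ can be served in triple $t$ only if $k$ divides $\pi(t)$, which happens once in each frame of $l^*$.

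The first $j\le T_0/3$ slots of the middle third thus contain at most $j/\Delta+2$ services of $l^*$, on every sample path. The expected queue length after those slots is at least
$$\lambda j-j/\Delta-2\ \ge\ \lambda j/2-2.$$
Summing over $j=1,\dots,T_0/3$ and dividing by $T_0$ gives the bound. ∎

At $\lambda=2/\Delta$, the link uses at most a $12/\Delta$ fraction of its largest rate, yet its mean queue length is $2^{\Omega(\Delta)}$. This holds even if no other link has traffic and the policy knows all future arrivals. For constant arrivals with $\lambda\le1/6$, repeating the round of Lemma 5(a) keeps the queue at $O(\lambda T_0)$, so the order is exact in that case.

## VI. Conclusion

Unless P = PSPACE, the capacity formula for collocated networks has no efficiently computable counterpart for one fixed conflict graph with three frame lengths. Two frame lengths are tractable on every fixed graph. In growing planar networks with tight constraints, even rough approximation is PSPACE-hard, and exponentially long queues can be unavoidable at light load. We have not tried to minimize the size of $G^*$, and we do not know whether it can be replaced by a tree or a bipartite graph.

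## Appendix A

We prove Lemma 1 by a reduction from problem (2). Part 1 follows the idea of [12], and Part 2 is a version of the construction in [11, Section 4].

*Part 1: From the circuit to arithmetic progressions.* Let $p_1,\dots,p_n$ be the first $n$ primes, with product $\Pi\ge2^n$. Chinese remaindering gives a polynomial-size circuit of fan-in two that computes $C(x)$, for $0\le x<2^n$, from the indicators $[x\equiv a\bmod p_i]$. Assign the next unused prime to each gate, and let $Z$ be the product of all primes used.

Read an integer $z\in[0,Z)$ as an assignment. Input $(i,a)$ gets the value $[z\equiv a\bmod p_i]$, and a gate gets the value $1$ exactly when its prime divides $z$. Let $U$ be the set of $z$ for which some gate disagrees with its inputs or the output is $0$.

Each of these conditions depends on $z$ modulo a product of at most three polynomially bounded primes. So $U$ is an explicit union of polynomially many finite arithmetic progressions. By the Chinese remainder theorem,
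$$C(x)=1\iff\text{some } z\in[0,Z)\setminus U\text{ satisfies } z\equiv x\pmod\Pi.$$

*Part 2: From the progressions to one fraction.* Let $M$ be the least power of two exceeding $2Z$. Start with the vectors $u=(1,0)$ and $v=(1,1)$. A *$u$-move* replaces $u$ by $u+v$, and a *$v$-move* replaces $v$ by $u+v$. Both preserve $\det(u,v)=1$. While the first coordinate $u_1$ is odd, fewer than $M$ $v$-moves give $v_1$ any desired residue modulo $M$.

Process each progression $a,a+d,\dots,a+Kd$ of $U$ as follows. Arrange $v_1\equiv2a+1-u_1\pmod M$ and make one $u$-move. Then arrange $v_1\equiv2d\pmod M$ and make $K$ $u$-moves. The number $u_1$ stays odd. Its residues after the $u$-moves are exactly the numbers $2z+1$ with $z\in U$.

At the end, put $(q,p)=u+v$, so that $0<p<q$. There are polynomially many runs of equal moves, each of length less than $M$. Each run can be done by multiplication, so $p$ and $q$ are computable in polynomial time.

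Write $\operatorname{rem}(y)=py\bmod q$. Call $y\in[1,q)$ a *record* if $\operatorname{rem}(y)<\operatorname{rem}(y')$ for all $1\le y'<y$. We claim that the records are exactly the successive values of $u_1$.

Let $f(y,w)=py-qw$. At every moment, $(q,p)$ is a positive integer combination of $u$ and $v$, so $f(u)>0>f(v)$. The value $f(u)$ starts at $p$ and decreases with each $u$-move. Hence $f(u)=\operatorname{rem}(u_1)$.

Consider an integer point $iu+jv$ with positive first coordinate. If $i\le0$, then $j\ge1$ and $f<0$ at that point. If $i\ge1$ and $j\le0$, then $f\ge f(u)$ there. In the remaining case, the first coordinate is at least $u_1+v_1$. Therefore
$$\operatorname{rem}(y)\ge\operatorname{rem}(u_1)\qquad\text{for all }1\le y<u_1+v_1.$$
So each $u$-move produces the next record, and no record lies between the final $u_1$ and $q$. This proves the claim.

It follows that $C(x)=1$ if and only if
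$$\exists z<Z:\quad z\equiv x\ (\mathrm{mod}\ \Pi)\ \wedge\ \neg\exists y\,\big(2\le y<q,\ \ y\equiv2z+1\ (\mathrm{mod}\ M),\ \ y\text{ is a record}\big).$$
Each congruence can be written with a quantified nonnegative quotient. Being a record is a universal statement over $y'$, in which $\operatorname{rem}(y)<\operatorname{rem}(y')$ is written as
$$\exists w,w':\quad 0\le py-qw<py'-qw'<q.$$

In prenex form, we obtain a fixed quantifier prefix and a fixed Boolean combination of a fixed number $\nu$ of integer affine inequalities $L_i\ge0$. Only their coefficients depend on $C$. All quantified variables may range over $[0,R)$, where $R$ is the least integer with $R\ge\max\{Z,q\}$ and $R\equiv2\pmod6$. The range $2^n$ of $x$ is also $2$ modulo $6$, because $n$ is odd.

*Part 3: From the inequalities to one equation.* Choose $B\equiv2\pmod6$, of polynomial bit length, exceeding every $|L_i|$ on these ranges. Each value of $L_i$ has a unique representation $L_i=\zeta_i-B\varepsilon_i$ with $0\le\zeta_i<B$ and $\varepsilon_i\in\{0,1\}$. Moreover, $L_i\ge0$ exactly when $\varepsilon_i=0$. Consider the equation
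$$\sum_{i=1}^{\nu}(2B)^{i-1}\,(L_i-\zeta_i+B\varepsilon_i)=0.$$
Each bracket has absolute value less than $2B$. In a solution, the first nonzero bracket would have to be divisible by $2B$. So the equation holds exactly when all brackets vanish.

Now apply the following scans, from the innermost outward.

1. Take OR over each $\zeta_i$.
2. For each $\varepsilon_i$, return the pair of values read. The result is a table indexed by $\{0,1\}^\nu$ with a single $1$. Its position determines the truth values of all the inequalities, and hence of their Boolean combination.
3. Evaluate the quantifier prefix by AND and OR scans. This gives $C(x)$.
4. Scan over $x$ with the automaton for $\mathcal L$.

None of these scans depends on $C$, and the final value answers (2). ∎

## Appendix B

We prove Lemma 4.

*Part 1: Polynomial space.* By Carathéodory's theorem, $\lambda\in\Lambda$ if and only if a convex combination of at most $N+1$ service vectors dominates $T_0\lambda$. Guess these vectors and test domination by linear programming. Verify each vector by guessing a round one slot at a time. This requires only the time, the service counts and one bit per link for its current frame. Since $\log T_0$ is polynomial in the input length, Savitch's theorem gives membership in PSPACE.

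*Part 2: Two frame lengths.* Fix the graph, and let the lengths be $\alpha\le\beta$. For rational polytopes whose vertices have polynomial bit length, polynomial-time linear optimization implies polynomial-time membership [19]. Since $\Lambda$ is closed downward in the nonnegative orthant, it suffices to treat weights $w\ge0$. We compute the largest weighted service of a round, or find that no round exists. A maximizing vector is then recovered by the usual lexicographic perturbation of $w$.

Cut $[0,T_0)$ into *cells* at all frame boundaries. Let $w^*$ be the largest weight of an independent set. For a set $S$ of links, let $\phi_L(S)$ be the largest total weight of $L$ independent sets whose union contains $S$, or $-\infty$ if there are none. At most $N$ of these sets are needed to cover $S$, so
$$\phi_L(S)-Lw^*=\phi_N(S)-Nw^*\qquad(L\ge N). \tag{3}$$

We use max-plus matrices indexed by sets of links. The index records links already served in their current frames.

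- A cell of length $L$ has entry $\phi_L(S'\setminus S)-Lw^*$ at $(S,S')$ for $S\subseteq S'$.
- A boundary at which the frames of the links in $E$ end has entry $0$ at $(S,S\setminus E)$ for $S\supseteq E$.

All other entries are $-\infty$. The optimum equals $T_0w^*$ plus the $(\emptyset,\emptyset)$ entry of the ordered product of these matrices. The matrices have constant size, and by (3) a cell matrix depends only on $\min\{L,N\}$.

Write $\beta/\alpha=b/a$ in lowest terms, so that a round has $a$ frames of length $\beta$. Let $M_j$ be the product over the $j$th of them, for $0\le j<a$. Such a frame consists of whole $\alpha$-frames and at most two partial ones. Any single $M_j$ is therefore computable by repeated squaring. This settles the case $a=1$.

For $a>1$, call $j$ *exceptional* if $j\beta$ or $(j+1)\beta$ is at distance less than $N$ from a multiple of $\alpha$. Multiplication by $b$ permutes the residues modulo $a$. So there are at most $4N$ exceptional indices, and modular inversion finds them.

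For every other $j$, both partial cells have length at least $N$. Hence $M_j$ depends only on
$$\lfloor(j+1)b/a\rfloor-\lfloor jb/a\rfloor,$$
and therefore only on letter $j$ of $\mathrm{Ch}(a,\,b\bmod a)$.

By Theorem 2 and repeated squaring, this word is generated by polynomially many rules, each concatenating two earlier words. Compute the matrix product for every rule. Any factor of the word is a concatenation of polynomially many of these words, found by descending through the rules at its two endpoints. We can thus compute the product over each stretch of nonexceptional indices in polynomial time. Multiplying these products and the exceptional matrices in order gives the optimum. ∎
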